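\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Two-point normal forms and phase diagrams\\ for weakly broken compact symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistical model may be almost invariant under a group acting on its
parameter. For one reflection, Coatanhay and Dr\'emeau found a Hellinger
normal form based at the fixed point, together with three asymptotic regimes.
We prove a normal form for every compact group and any number of breaking
parameters. It compares two arbitrary nearby parameters, and for one
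reflection it needs no additional hypothesis. Under a Gram condition, the
independent-sample experiment is then asymptotically equivalent in Le Cam
distance to an explicit Gaussian model with polynomial mean, on every
shrinking neighbourhood and at every rate of symmetry breaking. The limit
experiments at all drifting base points form a finite phase diagram that
depends only on the representation. Transitions occur at
$\sqrt n\,|\varepsilon_n|\asymp1$ and at
$\sqrt n\,|\varepsilon_n|^{d/(d-1)}\asymp1$ for each degree $d$ carrying a new
algebraically independent invariant. We compute the limits along generic rays
for every group, and all limits for one reflection. For analytic models,
finite-dimensional Gaussian equivalence and finiteness of the set of critical
exponents hold without a symmetry or a Gram condition.
\end{abstract}

\section{Introduction}

When a family of laws is invariant under a group, the data reveal at most an
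orbit. A small perturbation can separate the points of that orbit again, but a
given sample may be too small to see it. Near a fixed point of the action this
effect competes with the degeneracy of the orbit space. We ask what the model
looks like in that region, which Gaussian experiment approximates it, and how
many asymptotic regimes the competition creates.

The closest earlier work is that of Coatanhay and Dr\'emeau \cite{CD}. They
consider scalar parameters $\varepsilon,\lambda$ and a $C^2$ Hellinger
embedding $\Phi=2\sqrt p$ with $\Phi(0,\lambda)=\Phi(0,-\lambda)$. With
densities taken relative to the law at the origin, their Theorem~4.1 reads
\begin{equation}
 \Phi(\varepsilon,\lambda)-\Phi(\varepsilon,0)
 =\varepsilon\lambda J_-+\frac{\lambda^2}{2}J_+
 +o(|\varepsilon\lambda|+\lambda^2).
 \label{eq:CD}
\end{equation}
Under further assumptions on a triangular array of scores, their Theorem~5.1
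gives a line, a parabola or a half-line as the Gaussian limit at $\lambda=0$,
according to the behaviour of $\tau_n=\sqrt n\,\varepsilon_n^2$. They leave
open the cases of higher-dimensional representations, several breaking
directions and varying stabilizers.

Likelihood asymptotics at a fixed singular point are well developed
\cite{RCBR,Drton,Watanabe}. Drifting base points are central to weak
identification and to inference near particular singularities
\cite{AC,PV,MAR}. Recently Yang and Wu \cite{YW} obtained exact minimax
constants when one scalar coordinate loses identification. Our aim is to
describe the whole family of limit experiments as a function of the breaking
rate.

For Gaussian orbit recovery with exact symmetry, invariant polynomials govern
sample complexity \cite{BBKNPW}, and their transcendence degrees govern the
spectrum of the Fisher information \cite{FLSWX}. We use the same filtration
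by degree. Weak breaking was studied by Weinberger and Bresler \cite{WB} in a
two-component Gaussian mixture, where they found the crossover of minimax
rates and the scale at which the sign can be recovered.

Let a compact group act orthogonally on a space $V$, and let $\sigma$ list its
basic invariants, of largest degree $h$. Write $x=(\varepsilon,\beta,\lambda)$,
with $\varepsilon$ a vector of breaking parameters, $\beta$ a nuisance
parameter and $\lambda\in V$. Our first result, Theorem~\ref{thm:normal}, is
the expansion
\begin{equation}
\begin{gathered}
 \Phi(x)-\Phi(x')=L\bigl(R(x)-R(x')\bigr)+o\bigl(|R(x)-R(x')|\bigr),\\
 R(x)=\bigl(\varepsilon,\beta,\sigma(\lambda),\varepsilon\otimes\lambda\bigr),
\end{gathered}
 \label{eq:normal}
\end{equation}
where $L$ is linear and $x,x'$ tend to zero independently. Formula
\eqref{eq:CD} is the case of one reflection with $x'=(\varepsilon,0)$. The
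second free point matters. In an expansion based at $\lambda=0$, every
invariant of degree three or more is lost in the remainder, whereas
\eqref{eq:normal} stays accurate when the lower-degree invariants of the two
points agree.

This accuracy yields equivalence of experiments. Suppose that $\varepsilon_n$
is known and that the Gram matrix $\Gamma$ of the jets is positive definite.
Theorem~\ref{thm:gauss} shows that $n$ independent observations are
asymptotically equivalent to one observation from
\begin{equation}
 N\Bigl(\sqrt n\,\bigl(\beta,\sigma(\lambda),|\varepsilon_n|\lambda\bigr),
 \Gamma^{-1}\Bigr)
\end{equation}
on any neighbourhood that shrinks to the origin, however slowly. No moment or
Lindeberg condition is assumed.

Our third result, Theorem~\ref{thm:phase}, is that the limits of this model
fall into finitely many regimes. Transitions take place at
\begin{equation}
 \sqrt n\,|\varepsilon_n|^{d/(d-1)}\asymp1
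 \qquad\text{and}\qquad
 \sqrt n\,|\varepsilon_n|\asymp1,
 \label{eq:scales}
\end{equation}
for every degree $d$ at which the transcendence degree of the invariants
increases. The scale $\tau_n$ of \cite{CD} is the case $d=2$. For one
reflection we find every limit, including pairs of parallel lines that cannot
be seen from the fixed point. For a general group we do not claim that
\eqref{eq:scales} exhausts the finite list of transitions.

Section~\ref{sec:benchmark} gives an example for every representation.
Sections~\ref{sec:invariants}--\ref{sec:normal} introduce the invariant
coordinates and prove the normal form. Section~\ref{sec:gauss} derives the
Gaussian approximation, and Section~\ref{sec:phase} the phase diagram.
Section~\ref{sec:analytic} treats analytic models with degenerate jets. The
proofs of the auxiliary results are given in the appendices.

\section{A weakly labelled orbit experiment}
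\label{sec:benchmark}

Throughout, $V\ne\{0\}$ is a Euclidean space and $G$ is a closed subgroup of
$O(V)$, with Haar probability $dg$. We assume that $G$ fixes no nonzero vector,
since fixed directions can be included in $\beta$. Thus
$\int g\lambda\,dg=0$ for all $\lambda$.

Draw $g$ from Haar measure and put $Y=g\lambda+\xi$, with $\xi$ an independent
standard Gaussian vector. We observe $Y$ and a label $U\in G$. The label equals
$g$ with probability $\varepsilon$, and is otherwise an independent Haar
element. Relative to the product $P_0$ of the Gaussian and Haar measures, the
density of $(Y,U)$ is
\begin{equation}
 p_{\varepsilon,\lambda}(y,u)
 =e^{-|\lambda|^2/2}\left[(1-\varepsilon)\int e^{\langle y,g\lambda\rangle}dg
 +\varepsilon\,e^{\langle y,u\lambda\rangle}\right].
 \label{eq:benchmark}
\end{equation}
At $\varepsilon=0$ the label is uninformative, and we recover the orbit
recovery model of \cite{BBKNPW}. Its law depends only on the orbit $G\lambda$.

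For $0\le\varepsilon\le1/2$ and $|\lambda|\le1$, Jensen's inequality gives
$p_{\varepsilon,\lambda}\ge e^{-1/2}/2$. Each parameter derivative of
$p_{\varepsilon,\lambda}$ is bounded by a constant times $e^{2|y|}$. By
dominated convergence, $2\sqrt{p_{\varepsilon,\lambda}}$ is a smooth map into
$L^s(P_0)$ for every $1\le s<\infty$. Its jets are computed in
Section~\ref{subsec:gram}.

\section{Compact symmetry and invariant coordinates}
\label{sec:invariants}

\subsection{Basic invariants and jump degrees}

Let $\mathfrak m$ be the ideal of $\R[V]^G$ formed by the invariant
polynomials that vanish at zero. Choose homogeneous invariants
$q_1,\dots,q_m$ whose classes form a basis of $\mathfrak m/\mathfrak m^2$.
They generate $\R[V]^G$ and separate orbits. Grouping them by degree gives
\[
 \sigma=(\sigma_2,\dots,\sigma_h):V\longrightarrow\R^m,
\]
where $h$ is the largest degree and intermediate blocks may be empty. Every
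invariant quadratic form, in particular $|\lambda|^2$, is a linear function of
$\sigma_2(\lambda)$. Hence $\sigma$ is proper.

We write $\sigma_{\le d}$ and $\sigma_{<d}$ for initial segments of this list.
Let $\rho_d$ be the maximal rank of the differential of $\sigma_{\le d}$, with
$\rho_1=0$. We call $d$ a \emph{jump degree} if $\rho_d>\rho_{d-1}$. The degree
two is always a jump degree. For a finite reflection group the $q_i$ are
algebraically independent, by Chevalley's theorem, so all their degrees are
jump degrees. For the symmetric group $S_k$ acting on vectors of sum zero,
these degrees are $2,\dots,k$.

\subsection{Invariant functions of finite smoothness}

Schwarz's theorem \cite{Schwarz} states that every smooth invariant function
on $V$ equals $F\circ\sigma$ for a smooth function $F$ on $\R^m$. Versions with
finitely many derivatives are due to Whitney for one reflection
\cite{Whitney}, Barban\c con for reflection groups \cite{Barbancon}, and
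Rumberger for compact groups \cite{Rumberger}. We need a Lipschitz estimate of
the same kind. Let $B_a$ be the closed ball of radius $a$ about zero.

\begin{lemma}[Lipschitz dependence on the invariants]
\label{lem:lip}
There is a constant $C$ such that every invariant $C^h$ map $f$ from $B_2$ to
a Hilbert space satisfies
\begin{equation}
 \|f(z)-f(z')\|\le C\,\|f\|_{C^h(B_2)}\,|\sigma(z)-\sigma(z')|,
 \qquad z,z'\in B_1.
 \label{eq:lip}
\end{equation}
\end{lemma}

Appendix~\ref{app:lip} proves this by the usual induction over slice
representations. That induction accounts for the varying stabilizers.

\section{Weak symmetry breaking and the two-point normal form}
\label{sec:normal}

\subsection{The expansion at two moving points}

Let $E\subset\R^k$ be a closed convex cone with nonempty interior, for
instance a half-line. Consider laws $P_x$ on a standard Borel space, indexed
by $x=(\varepsilon,\beta,\lambda)$ near zero in $E\times\R^\nu\times V$. We
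take $P_x\ll P_0$ and put
\[
 p_x=\frac{dP_x}{dP_0},\qquad \Phi(x)=2\sqrt{p_x}\in L^2(P_0).
\]
The hypotheses are the following.
\begin{itemize}
\item[(A1)] The map $\Phi$ is $C^2$, with one-sided derivatives on the
boundary of $E$.
\item[(A2)] The map $\lambda\mapsto\Phi(0,\beta,\lambda)$ is $G$-invariant.
Its derivatives up to order $h$ exist and are continuous in $(\beta,\lambda)$.
\end{itemize}
When $h=2$, the smoothness in (A2) is part of (A1).

Define the linear maps
\[
 S_\varepsilon=\partial_\varepsilon\Phi(0),\qquad
 S_\beta=\partial_\beta\Phi(0),\qquad
 J_-=\partial_\varepsilon\partial_\lambda\Phi(0):\R^k\otimes V\to L^2(P_0).
\]
Let $T_\beta$ be the Taylor polynomial of degree $h$ of $\Phi(0,\beta,\cdot)$
at zero. It is invariant. The invariant polynomials of degree at most $h$ have
a basis consisting of $1$, the $q_i$, and some products of two or more $q_i$.
Expanding in this basis gives $T_\beta=F_\beta\circ\sigma$, where $F_\beta$ is
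a polynomial whose coefficients lie in $L^2(P_0)$ and are continuous in
$\beta$. Set
\[
 J_+=dF_0(0):\R^m\to L^2(P_0),\qquad
 L(a,b,s,w)=S_\varepsilon a+S_\beta b+J_+s+J_-w.
\]

\begin{theorem}[Two-point normal form]
\label{thm:normal}
Assume \textup{(A1)--(A2)} and let
$R(x)=(\varepsilon,\beta,\sigma(\lambda),\varepsilon\otimes\lambda)$. For every
$\eta>0$ there is a neighbourhood of zero in which all pairs $x,x'$ satisfy
\begin{equation}
 \bigl\|\Phi(x)-\Phi(x')-L\bigl(R(x)-R(x')\bigr)\bigr\|
 \le\eta\,|R(x)-R(x')|.
 \label{eq:twopoint}
\end{equation}
\end{theorem}

\begin{proof}
All remainders refer to $x,x'\to0$. We first work on the face $\varepsilon=0$.
Suppose that $r=\max(|\lambda|,|\lambda'|)\in(0,1]$, and put
\[
 f(z)=r^{-h}\bigl[\Phi(0,\beta,rz)-T_\beta(rz)\bigr].
\]
This map is invariant, and its derivatives up to order $h$ vanish at zero. By
(A2) its derivative of order $h$ tends to zero uniformly on $B_2$. Thus
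$\|f\|_{C^h(B_2)}=o(1)$, and Lemma~\ref{lem:lip} gives
\[
 r^h\|f(\lambda/r)-f(\lambda'/r)\|
 \le o(1)\,r^h|\sigma(\lambda/r)-\sigma(\lambda'/r)|
 \le o(1)\,|\sigma(\lambda)-\sigma(\lambda')|.
\]
The last step uses that all degrees are at most $h$. Since
$dF_\beta(s)\to J_+$ as $(\beta,s)\to0$, it follows that
\begin{equation}
 \Phi(0,\beta,\lambda)-\Phi(0,\beta,\lambda')
 =J_+\bigl(\sigma(\lambda)-\sigma(\lambda')\bigr)
 +o\bigl(|\sigma(\lambda)-\sigma(\lambda')|\bigr).
 \label{eq:face}
\end{equation}

By (A1), the mixed difference is
\begin{equation}
\begin{split}
 &\Phi(\varepsilon,\beta,\lambda)-\Phi(\varepsilon,\beta,\lambda')
 -\Phi(0,\beta,\lambda)+\Phi(0,\beta,\lambda')\\
 &\quad=\int_0^1\!\!\int_0^1
 \partial_\varepsilon\partial_\lambda\Phi
 \bigl(s\varepsilon,\beta,\lambda'+u(\lambda-\lambda')\bigr)
 [\varepsilon,\lambda-\lambda']\,ds\,du\\
 &\quad=J_-\bigl(\varepsilon\otimes(\lambda-\lambda')\bigr)
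 +o\bigl(|\varepsilon|\,|\lambda-\lambda'|\bigr).
\end{split}
 \label{eq:mixed}
\end{equation}
Continuity of the first derivatives gives
\begin{equation}
 \Phi(\varepsilon,\beta,\lambda')-\Phi(x')
 =S_\varepsilon(\varepsilon-\varepsilon')+S_\beta(\beta-\beta')
 +o\bigl(|\varepsilon-\varepsilon'|+|\beta-\beta'|\bigr).
 \label{eq:regular}
\end{equation}
Finally, $\varepsilon\otimes(\lambda-\lambda')$ differs from
$\varepsilon\otimes\lambda-\varepsilon'\otimes\lambda'$ by
$(\varepsilon-\varepsilon')\otimes\lambda'=o(|\varepsilon-\varepsilon'|)$. In
particular its norm is $O(|R(x)-R(x')|)$. Adding
\eqref{eq:face}--\eqref{eq:regular} proves the theorem.
\end{proof}

The proof applies to any Hilbert-valued map satisfying (A1)--(A2). For
$G=\{\pm1\}$ on $\R$ we take $\sigma(\lambda)=\lambda^2/2$. The hypotheses are
then those of \cite[Theorem~4.1]{CD}, and setting
$(\varepsilon',\lambda')=(\varepsilon,0)$ gives \eqref{eq:CD}.

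\subsection{Optimality of the smoothness assumption}

\begin{proposition}[The order $h$ cannot be lowered]
\label{prop:sharp}
Suppose that $h\ge3$ is a jump degree. There is an invariant model with
$\Phi\in C^{h-1}$ for which the conclusion of Theorem~\ref{thm:normal} fails
for every linear map $L$.
\end{proposition}

\begin{proof}
By the constant rank theorem there are $z,z'\in B_1$ with
\begin{equation}
 \sigma_{<h}(z)=\sigma_{<h}(z'),\qquad \sigma_h(z)\ne\sigma_h(z').
 \label{eq:pair}
\end{equation}
In particular $|z|=|z'|$. Let $q$ be a component of $\sigma_h$ that separates
them, and put $f(\lambda)=q(\lambda)|\lambda|^{-1/2}$, with $f(0)=0$. This
function is invariant, smooth away from zero and homogeneous of degree
$h-1/2$, so it is $C^{h-1}$. Take the Bernoulli law with success probability
$1/2+f(\lambda)$. The Hellinger distance between $rz$ and $rz'$ has order
$r^{h-1/2}$, whereas $|\sigma(rz)-\sigma(rz')|$ has order $r^h$.
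\end{proof}

\subsection{The Gram condition and its verification in the example}
\label{subsec:gram}

For a unit vector $e\in E$, define on $\R^\nu\times\R^m\times V$
\begin{equation}
 L_e(b,s,z)=S_\beta b+J_+s+J_-(e\otimes z),\qquad \Gamma=L_e^*L_e.
\end{equation}
The Gram condition is $\Gamma>0$. It concerns only the direction $e$ from
which the symmetric face is approached. For one reflection with nonsingular
nuisance information, it is the condition $\Delta_{\rm eff}>0$ of \cite{CD}.

\begin{proposition}[Every representation occurs]
\label{prop:benchmark}
The model \eqref{eq:benchmark} satisfies \textup{(A1)--(A2)} and $\Gamma>0$.
\end{proposition}

\begin{proof}
Smoothness and invariance were checked in Section~\ref{sec:benchmark}.
Differentiation gives $(J_-z)(y,u)=\langle y,uz\rangle$. This function has norm
$|z|$ and is orthogonal to every function of $y$ alone, hence to the range of
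$J_+$. It remains to show that $J_+$ is injective.

The Hermite polynomial $\tilde q_i(y)=\mathbb E\,q_i(y+\sqrt{-1}\,\xi)$
satisfies $\mathbb E\,\tilde q_i(\lambda+\xi)=q_i(\lambda)$. By invariance,
$\langle\tilde q_i,p_{0,\lambda}-1\rangle=q_i(\lambda)$. Now
$p-1=(\Phi-2)+(\Phi-2)^2/4$, and on the face $\varepsilon=0$ the second term
contributes only Taylor terms in $\mathfrak m^2$. Comparing Taylor polynomials
modulo $\mathfrak m^2$ yields $\langle\tilde q_i,J_+s\rangle=s_i$ for all $i$.
\end{proof}

\section{Gaussian approximation on shrinking neighbourhoods}
\label{sec:gauss}

\subsection{Likelihood ratios and equivalence of experiments}

Let $\varepsilon_n=t_ne_n$ be known, where $t_n\ge0$ tends to zero and the unit
vectors $e_n\in E$ converge to $e$. Write
\[
 \theta=(\beta,\lambda),\qquad
 v_n(\theta)=\bigl(\beta,\sigma(\lambda),t_n\lambda\bigr).
\]
We denote Le Cam's distance by $\Delta$. It tends to zero when each experiment
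can be transformed into the other by a Markov kernel, with a total variation
error tending to zero uniformly in the parameter.

\begin{theorem}[Uniform Gaussian approximation]
\label{thm:gauss}
Assume \textup{(A1)--(A2)}.
\begin{itemize}
\item[\textup{(i)}] If $\theta_n,\theta_n'\to0$ and
$\sqrt n\,(v_n(\theta_n')-v_n(\theta_n))\to u$, then under
$P_{\varepsilon_n,\theta_n}^{\otimes n}$
\[
 \log\frac{dP_{\varepsilon_n,\theta_n'}^{\otimes n}}
          {dP_{\varepsilon_n,\theta_n}^{\otimes n}}
 \Longrightarrow u^\top Z-\frac12u^\top\Gamma u,\qquad Z\sim N(0,\Gamma).
\]
The convergence is joint for finitely many sequences $\theta_n'$.
\item[\textup{(ii)}] If $\Gamma>0$, then for any nonempty sets $\Theta_n$ with
$\sup_{\Theta_n}|\theta|\to0$,
\[
 \Delta\Bigl(\bigl(P_{\varepsilon_n,\theta}^{\otimes n}\bigr)_{\theta\in\Theta_n},
 \bigl(N(\sqrt n\,v_n(\theta),\Gamma^{-1})\bigr)_{\theta\in\Theta_n}\Bigr)
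 \longrightarrow0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:normal} with $\varepsilon=\varepsilon'=\varepsilon_n$.
Since $e_n\to e$, we have, uniformly on any shrinking set,
\[
 \Phi(\varepsilon_n,\theta)-\Phi(\varepsilon_n,\theta')
 =L_e\bigl(v_n(\theta)-v_n(\theta')\bigr)
 +o\bigl(|v_n(\theta)-v_n(\theta')|\bigr).
\]
Part (i) follows from Lemma~\ref{lem:lan} with $g=L_eu$. If $\Gamma>0$, the
hypotheses of Proposition~\ref{prop:lecam} hold with $w_n=L_ev_n$ and
$\mathcal T$ the range of $L_e$. Applying $L_e^{-1}$ to the Gaussian
observation in that proposition gives (ii).
\end{proof}

Part (i) gives the conclusion of \cite[Theorem~5.1]{CD} from the hypotheses of
the normal form, and at any drifting base point. If $\varepsilon$ is unknown
and $L$ is injective, the same proof with $w_n=LR$ gives equivalence to
$N(\sqrt n\,R(x),(L^*L)^{-1})$.

\subsection{When the symmetry breaking is informative}

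Let $D(\lambda,\lambda')=\min_g|\lambda-g\lambda'|$ be the distance between
orbits, and put
\begin{equation}
 \psi_n=\min\left\{n^{-1/(2h)},\frac1{\sqrt n\,t_n}\right\}.
\end{equation}

\begin{corollary}[Two thresholds]
\label{cor:thresholds}
Assume \textup{(A1)--(A2)} and $\Gamma>0$. Let $\Theta_n=\{|\theta|\le r_n\}$
with $r_n\to0$.
\begin{itemize}
\item[\textup{(i)}] The experiments on $\Theta_n$ with breaking parameters
$\varepsilon_n$ and $0$ are asymptotically equivalent if and only if
$\sqrt n\,t_nr_n\to0$.
\item[\textup{(ii)}] For every $\eta>0$ there are $M$ and estimators for which
$D(\hat\lambda_n,\lambda)\le M\psi_n$ with probability at least $1-\eta$,
uniformly on $\Theta_n$ for large $n$. If $h$ is a jump degree and
$r_n\ge\psi_n$, no rate $o(\psi_n)$ has this property.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:gauss} we may work with the Gaussian experiments.

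In (i) their means differ by at most $\sqrt n\,t_nr_n$, which proves
sufficiency. For necessity, take a unit vector $z$ and $g\in G$ with $gz\ne z$.
The parameters $(0,r_nz)$ and $(0,r_ngz)$ have the same law in the symmetric
experiment. In the other one their means are at distance
$\sqrt n\,t_nr_n|z-gz|$, which must therefore tend to zero.

For (ii), least squares estimates $v_n(\theta)$ with error $O_P(n^{-1/2})$,
uniformly in $\theta$. The upper bound then follows from
$D\le|\lambda-\lambda'|$ and
\[
 D(\lambda,\lambda')^h\le C|\sigma(\lambda)-\sigma(\lambda')|,
 \qquad\lambda,\lambda'\in B_1.
\]
To prove this inequality, let $D=D(\lambda,\lambda')>0$. Convolve the indicator
of the $D/2$-neighbourhood of $G\lambda$ with a radial mollifier of radius
$D/4$, and multiply by $D^h$. The result is invariant and has bounded $C^h$
norm. It equals $D^h$ at $\lambda$ and $0$ at $\lambda'$, so
Lemma~\ref{lem:lip} applies.

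For the lower bound, take $z,z'\in B_1$ satisfying \eqref{eq:pair}; the first
condition there is empty when $h=2$. The orbits of $\psi_nz$ and $\psi_nz'$ are
at distance of order $\psi_n$, while their Gaussian means stay at bounded
distance. The sum of the errors of any test between them is bounded below.
\end{proof}

When $h$ is a jump degree, breaking therefore improves the minimax rate for
the orbit exactly when $\sqrt n\,t_n^{h/(h-1)}\to\infty$. For $h>2$ this
includes sequences with $\sqrt n\,t_n^2\to0$. At $t_n=0$ the rate is of the
moment-matching type known for mixtures and orbit recovery \cite{HK,BBKNPW}.
For $h=2$ the crossover agrees with \cite{WB}.

\section{The phase diagram of the unfolding}
\label{sec:phase}

\subsection{Limit sets at drifting base points}

Apart from the free nuisance coordinate, the Gaussian means seen from a base
point $\lambda$ at resolution $\delta=n^{-1/2}$ form the closed set
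\begin{equation}
 X(\delta,t,\lambda)=\Bigl\{\delta^{-1}\bigl(\sigma(\lambda')-\sigma(\lambda),\,
 t(\lambda'-\lambda)\bigr):\lambda'\in V\Bigr\}\subset\R^m\times V.
 \label{eq:X}
\end{equation}
We use Kuratowski convergence. Thus $X_n\to\mathcal S$ means that every point
of $\mathcal S$ is a limit of points of $X_n$, and every cluster point of such
a sequence lies in $\mathcal S$. On closed sets containing zero, this
convergence is given by the compact metric
\begin{equation}
 \mathrm d_K(A,B)=\sup_u\frac{|\dist(u,A)-\dist(u,B)|}{1+|u|^2},
 \label{eq:dK}
\end{equation}
because it is equivalent to locally uniform convergence of distance functions
\cite[Chapter~4]{RW}.

Let $\lambda_n\to0$ and $X_n=X(n^{-1/2},t_n,\lambda_n)$. A bounded sequence of
points of $X_n$ comes from parameters $\lambda_n'\to0$, since
$\sigma_2(\lambda_n')\to0$. If $X_n\to\mathcal S$ and $\Gamma>0$,
Theorem~\ref{thm:gauss} therefore identifies the local limit experiment as
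\begin{equation}
 \bigl(N(u,\Gamma^{-1}):u\in\R^\nu\times\mathcal S\bigr).
 \label{eq:limitexp}
\end{equation}
We always index it by the local coordinate $u$. Eliminating the nuisance
replaces $\Gamma$ by its Schur complement and leaves $\mathcal S$ unchanged.

Let $\mathcal L(t_n)$ be the family of all subsequential limits of $X_n$, over
all sequences $\lambda_n\to0$. This family depends only on $\sigma$ and on the
sequence $(t_n)$. The model enters \eqref{eq:limitexp} through $\Gamma$ alone.

For the base point $\lambda_n=0$, put $\tau_n=\sqrt n\,t_n^2$ and substitute
$\lambda'=n^{-1/4}z$. If $\tau_n\to\tau<\infty$, the limit is
\[
 \bigl\{(\sigma_2(z),0,\sqrt\tau\,z):z\in V\bigr\}.
\]
If $\tau_n\to\infty$, it is $\{0\}\times V$. This extends the trichotomy of
\cite{CD} to every group. Only quadratic invariants appear in it.

\subsection{Explicit limits along generic rays}

The set $Y_d=\sigma_{\le d}(V)$ is closed and semialgebraic, of dimension
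$\rho_d$. Consider its points near which it is not a smooth
$\rho_d$-dimensional manifold, together with the images of points where
$\sigma_{\le d}$ has rank less than $\rho_d$. By semialgebraic stratification
\cite{BCR}, all these lie in a closed semialgebraic set $Y_d'$ of dimension less
than $\rho_d$. The preimage of $Y_d'$ has empty interior, since the rank equals
$\rho_d$ on a dense open set.

Call $z_0\in V$ \emph{generic} if $\sigma_{\le d}(z_0)\notin Y_d'$ for all $d$,
and every isotypic component of $z_0$ is nonzero. Generic points form a dense
open set. For $2\le d\le h+1$ put
\[
 \mathcal F_d=\{z\in V:\sigma_{<d}(z)=\sigma_{<d}(z_0)\}.
\]
These sets decrease from $\mathcal F_2=V$ to $\mathcal F_{h+1}=Gz_0$.

\begin{theorem}[Limits along a generic ray]
\label{thm:ray}
Let $z_0$ be generic and $\lambda_n=r_nz_0$, where $r_n>0$ tends to zero.
Suppose that $b_n=\sqrt n\,t_nr_n\to b\in[0,\infty]$.
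\begin{itemize}
\item[\textup{(i)}] If $b=\infty$, every limit of $X_n$ is a linear subspace of
dimension $\dim V$.
\item[\textup{(ii)}] Let $b<\infty$ and $2\le d\le h+1$. Suppose that
$\sqrt n\,r_n^j\to\infty$ for $2\le j<d$ and, if $d\le h$, that
$\sqrt n\,r_n^d\to A<\infty$. If $d=2$, assume $A+b>0$. Then
\begin{equation}
 X_n\longrightarrow W_d\times
 \Bigl\{\bigl(A(\sigma_d(z)-\sigma_d(z_0)),\,0,\,b(z-z_0)\bigr):
 z\in\mathcal F_d\Bigr\}.
 \label{eq:ray}
\end{equation}
Here $W_d$ is a linear subspace of dimension $\rho_{d-1}$ in the blocks of
degree less than $d$, and $0$ fills the blocks of degree greater than $d$. For
$d=h+1$ only the last entry in braces is present.
\end{itemize}
\end{theorem}

The omitted case $d=2$, $A=b=0$ has the same limits as $\lambda_n=0$, since the
two sets differ by a translation tending to zero. Up to subsequences, every
approach along a generic ray is therefore covered.

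\begin{proof}
Each map $\sigma_{\le j}$ has constant rank near $z_0$. There are thus local
coordinates $y=(y_2,\dots,y_h,y_\infty)$ centred at $z_0$ with two properties.
The block $y_j$ consists of $\rho_j-\rho_{j-1}$ components of
$\sigma_j-\sigma_j(z_0)$, and $\sigma_j$ is a smooth function of
$y_2,\dots,y_j$ alone. With $a_{n,j}=\sqrt n\,r_n^j$, the point of $X_n$ given
by $\lambda'=r_nz$ is
\begin{equation}
 \Bigl(\bigl(a_{n,j}(\sigma_j(z)-\sigma_j(z_0))\bigr)_{j},\ b_n(z-z_0)\Bigr).
 \label{eq:point}
\end{equation}

In case (i), boundedness of \eqref{eq:point} forces $z\to z_0$. Put
$w_j=\max(a_{n,j},b_n)\,y_j$ and $w_\infty=b_ny_\infty$. Then $|w|$ is at most a
constant times the norm of \eqref{eq:point}. Since $a_{n,j}$ decreases in $j$,
the expression \eqref{eq:point} equals $M_nw+O(1/b_n)$ for bounded $w$, where
the linear maps $M_n$ are bounded. Every limit of $M_n$ is injective, and its
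range is the corresponding limit of $X_n$.

In case (ii), put $w_j=a_{n,j}y_j$ for $j<d$. For bounded $w$, the block of
degree $j<d$ in \eqref{eq:point} equals $\partial_{y_j}\sigma_j(0)w_j+o(1)$.
Indeed, $a_{n,j}\to\infty$ and $a_{n,j}/a_{n,i}\to0$ for $i<j$. Conversely,
$w_j$ is a subvector of this block. As $z$ ranges over a small neighbourhood of
$z_0$, the sets formed by the blocks of degree less than $d$ thus converge to
\[
 W_d=\bigoplus_{j<d}\operatorname{range}\,\partial_{y_j}\sigma_j(0),
\]
which has dimension $\rho_{d-1}$.

If $d\ge3$, genericity says that $Y_{d-1}$ is a manifold near
$\sigma_{<d}(z_0)$, and that $\sigma_{<d}$ is a submersion into it at every
$z\in\mathcal F_d$. Any sequence in $Y_{d-1}$ tending to $\sigma_{<d}(z_0)$ can
therefore be lifted to a sequence tending to any prescribed
$z\in\mathcal F_d$. So every pair in $W_d\times\mathcal F_d$ occurs as the limit
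of the lower blocks and of $z_n$. For $d=2$ this is immediate. The other blocks
then converge as in \eqref{eq:ray}.

Conversely, suppose that \eqref{eq:point} converges along points $z_n$. These
points are bounded, by the block of degree two or, if $d=2$ and $A=0$, by the
last block. Their cluster points lie in $\mathcal F_d$. Lifting
$\sigma_{<d}(z_n)$ near $z_0$ shows that the lower blocks converge to an element
of $W_d$. This proves \eqref{eq:ray}.
\end{proof}

In particular, suppose that $\sqrt n\,t_n^{d/(d-1)}\to\tau\in(0,\infty)$ and
take $r_n=t_n^{1/(d-1)}$. Then $A=b=\tau$. The critical parabola of \cite{CD} is
replaced by the product of a linear space and the graph of $\sigma_d$ over a
level set of the lower invariants.

For example, let $S_3$ act on the complex plane, with
$\sigma(z)=(|z|^2,\operatorname{Re}z^3)$. Take $|z_0|=1$ and $b=1$. As $t_n$
decreases, the limit is first a plane, then a paraboloid at
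$t_n\asymp n^{-1/4}$, and then a circular cylinder. At $t_n\asymp n^{-1/3}$ it
is a cylinder over a translate of the closed curve
$(A\cos3\varphi,\cos\varphi,\sin\varphi)$. For
$n^{-1/2}\ll t_n\ll n^{-1/3}$ it consists of six parallel planes.

\subsection{Finitely many regimes}

We now allow all base points, including those that approach the singular
strata at several different speeds.

\begin{theorem}[Finite phase diagram]
\label{thm:phase}
There are rational numbers $1/4=a_1<\dots<a_N=1/2$, depending only on $\sigma$,
with the following properties.
\begin{itemize}
\item[\textup{(i)}] The family $\mathcal L(t_n)$ is the same for all null
sequences in any one of the bands
\[
 t_n\gg n^{-a_1},\qquad
 n^{-a_{j+1}}\ll t_n\ll n^{-a_j}\quad(1\le j<N),\qquad
 t_n\ll n^{-a_N}.
\]
In the first band all its members are linear subspaces of dimension $\dim V$.
In the last band it equals $\mathcal L(0)$.
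\item[\textup{(ii)}] If $n^{a_j}t_n\to c\in(0,\infty)$, then $\mathcal L(t_n)$ is
the image of $\mathcal L(n^{-a_j})$ under $(s,z)\mapsto(s,cz)$.
\item[\textup{(iii)}] The list contains $(d-1)/(2d)$ for every jump degree $d$.
At each of these exponents, and at $1/2$, the two adjacent bands have different
families.
\end{itemize}
\end{theorem}

Every null sequence has a subsequence in one of these $2N+1$ regimes.

\begin{proof}
\emph{Parts (i) and (ii).} The family \eqref{eq:X} is semialgebraic.
Lemma~\ref{lem:bands} gives a finite list of rational exponents between which
$\mathcal L(t_n)$ is constant. Add $1/4$ and $1/2$ to it. We show that the
exponents outside $[1/4,1/2]$ can be discarded.

If $\sqrt n\,t_n$ is bounded, the last coordinate of a bounded sequence in $X_n$
tends to zero, because $\lambda_n'-\lambda_n\to0$. Hence
$\mathcal L(t_n)=\mathcal L(0)$.

If $\tau_n\to\infty$, substitute $\lambda'=\lambda_n+z/(\sqrt n\,t_n)$. Then
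$X_n$ is the graph of a map of $z$ which equals
$t_n^{-1}d\sigma(\lambda_n)z+O(1/\tau_n)$ on bounded sets. So $X_n$ has the same
limits as the subspaces $\Lambda(t_n,\lambda_n)$, where
\[
 \Lambda(t,\lambda)=\{(t^{-1}d\sigma(\lambda)z,z):z\in V\}.
\]
These limits are subspaces of dimension $\dim V$, by compactness of the
Grassmannian. The family $\Lambda$ does not involve $\delta$. By the last
assertion of Lemma~\ref{lem:bands}, its limits are the same for all positive
null sequences. This proves (i).

Part (ii) holds because $X(\delta,ct,\lambda)$ is the image of
$X(\delta,t,\lambda)$ under $(s,z)\mapsto(s,cz)$.

\emph{Part (iii).} Fix a generic $z_0$, a jump degree $d$, and numbers
\[
 \frac{d-2}{2(d-1)}<a<\frac{d-1}{2d}<a'<\frac12.
\]
Theorem~\ref{thm:ray} with $t_n=n^{-a}$ and $r_n=n^{a-1/2}$ gives a set
$\mathcal S\in\mathcal L(n^{-a})$ whose projection to $V$ is $\mathcal F_d-z_0$.
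We claim that $\mathcal S\notin\mathcal L(n^{-a'})$.

Suppose otherwise, and let $\lambda_n$ be the corresponding base points along a
subsequence. Put $\ell_n=n^{a'-1/2}$ and $\pi_n=\lambda_n/\ell_n$. For each
$z\in\mathcal F_d$ there are $\zeta_n\to z-z_0$ such that
$\sqrt n\,(\sigma(\lambda_n+\ell_n\zeta_n)-\sigma(\lambda_n))$ is bounded. Since
$\sqrt n\,\ell_n^d\to\infty$, homogeneity gives
\begin{equation}
 \sigma_j(\pi_n+\zeta_n)-\sigma_j(\pi_n)\longrightarrow0,\qquad j\le d.
 \label{eq:pinned}
\end{equation}
Pass to a further subsequence. If $|\pi_n|\to\infty$, let
$u=\lim\pi_n/|\pi_n|$. Otherwise let $\pi_n\to\pi$ and $u=\pi-z_0$.

Let $Q$ be an invariant symmetric bilinear form. The case $j=2$ of
\eqref{eq:pinned} gives $2Q(\pi_n,\zeta_n)+Q(\zeta_n,\zeta_n)\to0$. Taking
$z=gz_0$, we obtain in both cases
\[
 Q(u,gz_0-z_0)=0,\qquad g\in G.
\]
Averaging over $g$ gives $Q(u,z_0)=0$. Hence $Q(u,\cdot)$ vanishes on the span
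$U$ of $Gz_0$. In particular $u\perp U$.

Let $\Pi$ be the orthogonal projection onto $U$, and let $B:U\to V$ be linear
and equivariant. The form
$Q(v,v')=\langle v,B\Pi v'\rangle+\langle v',B\Pi v\rangle$ shows that
$u\perp BU$. Every isotypic component of $z_0$ is nonzero, so $U$ contains every
irreducible type of $V$, and the spaces $BU$ span $V$. Therefore $u=0$.

This excludes $|\pi_n|\to\infty$ and gives $\pi_n\to z_0$. By
\eqref{eq:pinned}, $\sigma_d$ is then constant on $\mathcal F_d$. But $d$ is a
jump degree, so the coordinate block $y_d$ is nonempty and varies on
$\mathcal F_d$. This contradiction proves the claim. Since $a$ and $a'$ may be
arbitrarily close to $(d-1)/(2d)$, that exponent belongs to the list and
separates different families.

Finally, let $(h-1)/(2h)<a<1/2$. Theorem~\ref{thm:ray} gives a member of
$\mathcal L(n^{-a})$ whose projection to $V$ is $Gz_0-z_0\ne\{0\}$. Every member
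of $\mathcal L(0)$ projects to $\{0\}$.
\end{proof}

\subsection{The complete diagram for one reflection}

Take $G=\{\pm1\}$, $V=\R$ and $\sigma(\lambda)=\lambda^2/2$. For $p,b\in\R$ and
$\tau\ge0$ define
\[
 \mathcal P_{\tau,p}=\Bigl\{\Bigl(\frac{z^2-p^2}{2},\sqrt\tau\,(z-p)\Bigr):
 z\in\R\Bigr\},\qquad \mathcal D_b=\R\times\{0,b\}.
\]
The first set is a parabola for $\tau>0$ and a half-line for $\tau=0$. The
second is a pair of parallel lines, which coincide when $b=0$.

\begin{proposition}[All limits of the reflection unfolding]
\label{prop:reflection}
The members of $\mathcal L(t_n)$ are exactly the following:
\[
 \boxed{\begin{array}{lcl}
 \tau_n\to\infty&:&\text{all lines through zero},\\[1mm]
 \tau_n\to\tau\in(0,\infty)&:&\text{all }\mathcal P_{\tau,p}\text{, and }\mathcal D_0,\\[1mm]
 \tau_n\to0,\ \sqrt n\,t_n\to\infty&:&\text{all }\mathcal P_{0,p}\text{, and all }\mathcal D_b,\\[1mm]
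 \sqrt n\,t_n=O(1)&:&\text{all }\mathcal P_{0,p}\text{, and }\mathcal D_0.
 \end{array}}
\]
\end{proposition}

\begin{proof}
In the first case the limits are those of the lines
$\Lambda(t_n,\lambda_n)=\R\,(\lambda_n,t_n)$, and every direction is attained.

In the other cases $\tau_n\to\tau<\infty$, and $X_n=\mathcal P_{\tau_n,p_n}$ with
$p_n=n^{1/4}\lambda_n$. If $p_n\to p\in\R$, the limit is $\mathcal P_{\tau,p}$.
If $|p_n|\to\infty$, each bounded value of the first coordinate is eventually
attained at two points $z=\pm p_n+O(1/|p_n|)$. Their second coordinates are
$o(1)$ and $-2\sqrt n\,t_n\lambda_n+o(1)$. The limit is $\mathcal D_b$ if the
latter tends to a finite $b$, and $\mathcal D_0$ if it diverges.

That quantity diverges in the second case and tends to zero in the fourth. In
the third case, every $b\ne0$ is attained with $\lambda_n=-b/(2\sqrt n\,t_n)$,
and $b=0$ is attained by letting $p_n\to\infty$ slowly.
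\end{proof}

The quotient regime $\tau_n\to0$ of \cite{CD} thus splits at
$\sqrt n\,t_n\asymp1$. The exponents $1/4$ and $1/2$ are the only transitions.

\section{Degenerate analytic unfoldings}
\label{sec:analytic}

If $\Gamma$ is singular, the remainder in \eqref{eq:twopoint} can dominate the
linear term. Analyticity lets us replace $R$ by a map adapted to the model. In
this section $x=(t,\theta)$ ranges near zero in $[0,\infty)\times\R^l$, we keep
$P_x\ll P_0$, and no symmetry is assumed. We impose one of two conditions.
\begin{itemize}
\item[(B1)] The map $\Phi$ extends to a real-analytic $L^2(P_0)$-valued map near
zero.
\item[(B2)] The map $x\mapsto p_x$ extends to a real-analytic $L^4(P_0)$-valued
map near zero, and $p_x^{-1/2}\to1$ in $L^4(P_0)$ as $x\to0$.
\end{itemize}
Condition (B2) covers a mixture of $k$ laws $N(\theta_i,1)$ with weights
$1/k+tc_i$, where $\sum c_i=0$. In that model the mixed jet is proportional to
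the score of the common mean, so $\Gamma$ is singular.

The next lemma rests on the Hilbert basis theorem, whose use at a fixed true
law is familiar from singular learning theory \cite{Watanabe}. We apply it to
differences between two moving points.

\begin{lemma}[Finite-dimensional reduction]
\label{lem:analytic}
Let $\Psi$ be real-analytic near the origin of a Euclidean space, with values in
a reflexive Banach space $\mathcal B$. There is a finite-dimensional subspace
$\mathcal T\subset\mathcal B$ such that
$\dist(\Psi(y),\mathcal T)\le C|y|\,\|\Psi(y)\|$ near zero.
\end{lemma}

\begin{proof}
The ring of convergent power series is Noetherian and local, with maximal ideal
$\mathfrak n$. Let $I$ be the ideal generated by the germs $f\circ\Psi$ with
$f\in\mathcal B^*$, and put
\[
 K=\{f\in\mathcal B^*:f\circ\Psi\in\mathfrak nI\}.
\]
Since $I/\mathfrak nI$ has finite dimension, $K$ has finite codimension. Krull's
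intersection theorem gives $\mathfrak nI=\bigcap_j(\mathfrak nI+\mathfrak n^j)$.
Membership in each term is a linear condition on finitely many Taylor
coefficients, so $K$ is closed.

Each $f\in K$ satisfies, for some large integer $j$,
\[
 |f(\Psi(y))|\le j\,|y|\,\|\Psi(y)\|\qquad(|y|\le1/j).
\]
For fixed $j$ this defines a closed, convex, symmetric subset of $K$. By Baire's
theorem one of these subsets contains a ball about zero. Let
$\mathcal T\subset\mathcal B$ be the annihilator of $K$. It has finite dimension,
and by reflexivity its own annihilator is $K$. The Hahn--Banach theorem gives
$\dist(v,\mathcal T)=\sup\{f(v):f\in K,\ \|f\|\le1\}$, which completes the proof.
\end{proof}

\begin{theorem}[Analytic unfoldings without a Gram condition]
\label{thm:analytic}
Assume \textup{(B1)} or \textup{(B2)}. There is an analytic map $w$ into a
finite-dimensional subspace $\mathcal T\subset L^2(P_0)$ such that
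\begin{equation}
 \Phi(x)-\Phi(x')=w(x)-w(x')+o\bigl(\|w(x)-w(x')\|\bigr),\qquad x,x'\to0.
 \label{eq:analytic}
\end{equation}
On any sets shrinking to zero, $(P_x^{\otimes n})$ is asymptotically equivalent
to $(N(\sqrt n\,w(x),I_{\mathcal T}))$. Moreover, consider the family of
subsequential limits of
\[
 \bigl\{\sqrt n\,(w(t_n,\theta)-w(t_n,\theta_n)):|\theta|\le r_n\bigr\},
\]
over all choices with $|\theta_n|\le r_n\to0$. For positive null sequences
$(t_n)$, this family is constant on each band determined by a finite set of
rational exponents.
\end{theorem}

\begin{proof}
Under (B1), apply Lemma~\ref{lem:analytic} to $\Psi(x,x')=\Phi(x)-\Phi(x')$. Let
$\Pi$ be the orthogonal projection onto $\mathcal T$. Then
$\|\Psi-\Pi\Psi\|=o(\|\Psi\|)$, which gives \eqref{eq:analytic} with $w=\Pi\Phi$.

Under (B2), apply the lemma in $L^4$ to $\Psi(x,x')=p_x-p_{x'}$. The
$L^2$-orthogonal projection $\Pi$ onto $\mathcal T$ is bounded on $L^4$, so
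$\|\Psi-\Pi\Psi\|_4=o(\|\Psi\|_4)$. All norms on $\mathcal T$ are equivalent,
hence $\|\Psi\|_4\le C\|\Pi\Psi\|_2$. Now
\[
 \Phi(x)-\Phi(x')=\frac{2}{\sqrt{p_x}+\sqrt{p_{x'}}}\,\Psi(x,x').
\]
The multiplier lies between $p_x^{-1/2}$ and $p_{x'}^{-1/2}$, so it tends to one
in $L^4$. H\"older's inequality gives \eqref{eq:analytic} with $w(x)=\Pi p_x$.

Proposition~\ref{prop:lecam} now gives the equivalence. The restriction of $w$
to a small closed ball is globally subanalytic. Lemma~\ref{lem:bands}, with
auxiliary parameter $(\theta_n,r_n)$, gives the last assertion.
\end{proof}

\section{Conclusion}

Near a fixed point, a weakly broken compact symmetry is described by the basic
invariants of the group and the products $\varepsilon\otimes\lambda$. This
description holds for pairs of moving parameters. Under the Gram condition it
therefore determines the experiment on every shrinking neighbourhood, up to a
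vanishing Le Cam distance. Its limits form a finite phase diagram, with a
transition for each jump degree and a final one at
$\sqrt n\,|\varepsilon_n|\asymp1$.

The analysis concerns independent observations. It does not extend the
predictive or holonomy theorems of \cite{CD}. We have determined the full list
of critical exponents for one reflection. For larger groups it remains open
when base points near the singular strata create exponents other than
$(d-1)/(2d)$ and $1/2$.

\appendix

\section{The Lipschitz estimate for invariant functions}
\label{app:lip}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
By duality we may take $f$ real-valued. We fix $h$ and prove \eqref{eq:lip} for
every orthogonal representation of a compact group whose invariants are
generated in degree at most $h$. Fixed vectors are now allowed.

The assertion does not depend on the generating system, since any two systems
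are polynomial functions of each other. By a radial cutoff and a dilation, the
pair $(B_1,B_2)$ may be replaced by $(B_a,B_b)$ for any $0<a<b$. We argue by
induction on $\dim V$, the case of dimension zero being trivial.

\emph{Step 1: representations with a fixed vector.} Write $V=V^G\oplus V'$ with
$V^G\ne\{0\}$. We may use the generators $(u,\sigma'(v))$, where $\sigma'$
generates the invariants of $V'$ and has degree at most $h$. For $(u,v)$ and
$(u',v')$ in $B_1$, the mean value theorem bounds $f(u,v)-f(u',v)$. The induction
hypothesis, applied to $f(u',\cdot)$ on the ball of radius $3/2$, bounds
$f(u',v)-f(u',v')$. This proves \eqref{eq:lip} for all representations of
dimension at most $\dim V$ that have a nonzero fixed vector.

\emph{Step 2: a neighbourhood of an orbit on the sphere.} Let $|p|=1$, let $H$ be
its stabilizer, and let $N=(T_p(Gp))^\perp$. By the slice theorem \cite{Bredon},
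for some $a\in(0,1/3)$ the map $[g,v]\mapsto g(p+v)$ is a diffeomorphism from
$G\times_H\{v\in N:|v|<3a\}$ onto an open neighbourhood of $Gp$.

Let $q$ be a homogeneous $H$-invariant polynomial on $N$. Let $\chi$ be a smooth
radial cutoff equal to one on $B_a$ and supported in $B_{2a}$. The function
$g(p+v)\mapsto\chi(v)q(v)$, extended by zero, is smooth and $G$-invariant.
Schwarz's theorem gives a smooth function $F_q$ with
\begin{equation}
 q(v)=F_q(\sigma(p+v)),\qquad v\in N,\ |v|\le a.
 \label{eq:slice}
\end{equation}
Compare the Taylor terms of degree $\deg q$ at $v=0$. They show that $q$ is a
polynomial in the homogeneous components of $v\mapsto\sigma(p+v)-\sigma(p)$.
These components are $H$-invariant and have degree at most $h$. Hence $\R[N]^H$
has a generating system $\sigma^N$ of degree at most $h$.

The representation $N$ contains the fixed vector $p$. Step~1 and
\eqref{eq:slice} therefore give, for $|v|,|v'|\le a$,
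\[
 |f(p+v)-f(p+v')|\le C\|f\|_{C^h}|\sigma^N(v)-\sigma^N(v')|
 \le C'\|f\|_{C^h}|\sigma(p+v)-\sigma(p+v')|.
\]
By invariance, \eqref{eq:lip} holds for all pairs in an open neighbourhood of
$Gp$.

\emph{Step 3: compactness.} Consider the compact set of pairs with
$|z|=1\ge|z'|$. Near a pair lying in one orbit, Step~2 applies. Near any other
pair, $|\sigma(z)-\sigma(z')|$ is bounded below and the estimate is immediate. A
finite cover gives \eqref{eq:lip} on this set.

\emph{Step 4: scaling.} Let $0<r=|z|\le1$ and $|z'|\le r$. Let $T$ be the Taylor
polynomial of $f$ of degree $h-1$ at zero. It is invariant, so it is a polynomial
in $\sigma$ of bounded degree, with coefficients $O(\|f\|_{C^h})$. It therefore
satisfies the required bound.

The invariant function $\tilde f(y)=r^{-h}(f-T)(ry)$ satisfies
$\|\tilde f\|_{C^h(B_2)}\le C\|f\|_{C^h(B_2)}$. By Step~3,
\[
 |(f-T)(z)-(f-T)(z')|\le C\|f\|_{C^h}\,r^h|\sigma(z/r)-\sigma(z'/r)|
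 \le C\|f\|_{C^h}|\sigma(z)-\sigma(z')|.
\]
This completes the induction.
\end{proof}

\section{Moving baselines and Le Cam distance}
\label{app:lecam}

\subsection{Likelihood ratios}

The following is Le Cam's expansion under differentiability in quadratic mean
\cite{LeCam,vdV}, written for a moving baseline.

\begin{lemma}[Likelihood expansion]
\label{lem:lan}
Let $s_n,s_n'$ be square roots of probability densities relative to $P_0$.
Suppose that $s_n\to1$ and $g_n=2\sqrt n\,(s_n'-s_n)\to g$ in $L^2(P_0)$. For $n$
independent observations with density $s_n^2$, the log-likelihood ratio of
$(s_n')^2$ to $s_n^2$ converges in law to $Z(g)-\|g\|^2/2$, where $Z$ is an
isonormal process. The convergence is joint for finitely many sequences $s_n'$.
\end{lemma}

\begin{proof}
Put $W_n=2(s_n'/s_n-1)$ on $\{s_n>0\}$, and take expectations under $s_n^2P_0$.
The functions $g_n^2$ are uniformly integrable, and $s_n\to1$ in
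$P_0$-probability. Therefore
\[
 n\,\mathbb EW_n=-\tfrac14\|g_n\|^2\to-\tfrac14\|g\|^2,\qquad
 n\,\mathbb EW_n^2=\int_{s_n>0}g_n^2\,dP_0\to\|g\|^2.
\]
Mixed second moments converge in the same way. For $\eta>0$,
\[
 n\,\mathbb E\bigl[W_n^2\mathbf 1_{|W_n|>\eta}\bigr]
 \le\int_{|g_n|>\eta\sqrt n\,s_n}g_n^2\,dP_0\longrightarrow0,
\]
because the probability of the domain tends to zero. This Lindeberg condition
gives $\sum_iW_{n,i}\Rightarrow Z(g)-\|g\|^2/4$, jointly in the sequences. It also
gives $\sum_iW_{n,i}^2\to\|g\|^2$ and $\max_i|W_{n,i}|\to0$ in probability. The
log-likelihood ratio is
\[
 2\sum_i\log(1+W_{n,i}/2)=\sum_iW_{n,i}-\frac14\sum_iW_{n,i}^2+o_P(1).\qedhere
\]
\end{proof}

\subsection{From local to uniform equivalence}

The passage from local to global equivalence through a preliminary estimator is
due to Le Cam \cite{LeCam}; see also \cite{Nussbaum}. The version below imposes
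no regularity on the set of Gaussian means.

\begin{proposition}[A two-point criterion for Gaussian equivalence]
\label{prop:lecam}
Let $P_{n,\theta}\ll P_0$, $\theta\in\Theta_n$, have Hellinger embeddings
$\Phi_n(\theta)$ with $\sup_\theta\|\Phi_n(\theta)-2\|\to0$. Let
$\mathcal T\subset L^2(P_0)$ have finite dimension, and let
$w_n:\Theta_n\to\mathcal T$ satisfy
\[
 \|\Phi_n(\theta)-\Phi_n(\theta')-w_n(\theta)+w_n(\theta')\|
 \le\eta_n\|w_n(\theta)-w_n(\theta')\|
\]
for all $\theta,\theta'$, with $\eta_n\to0$. Then the Le Cam distance between
$(P_{n,\theta}^{\otimes n})$ and $(N(\sqrt n\,w_n(\theta),I_{\mathcal T}))$ tends
to zero.
\end{proposition}

\begin{proof}
Assume $\eta_n\le1/2$. For a sample size $k$, put
$\varrho_k(\theta,\theta')=\sqrt k\,\|w_n(\theta)-w_n(\theta')\|$, and consider
the two experiments $P_{n,\theta}^{\otimes k}$ and $N(\sqrt k\,w_n(\theta),I)$.
Their Hellinger affinities are
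\[
 \bigl(1-\tfrac18\|\Phi_n(\theta)-\Phi_n(\theta')\|^2\bigr)^k
 \qquad\text{and}\qquad e^{-\varrho_k^2/8}.
\]
In both experiments, the affinity between $\theta$ and $\theta'$ is therefore at
most $e^{-\varrho_k^2/32}$, and the total variation distance is at most
$\varrho_k$.

\emph{Step 1: bounded balls.} Let $k=k_n\to\infty$ and fix $M$. We claim that the
Le Cam distance between the restrictions to a $\varrho_k$-ball of radius $M$
tends to zero, uniformly in its centre.

Take any sequence of centres $\theta_{n,0}$ and any $\eta>0$. The balls have
$\eta$-nets $\theta_{n,0},\dots,\theta_{n,J}$ with $J$ independent of $n$,
repetitions being allowed. Every subsequence has a further subsequence on which
$\sqrt k\,(w_n(\theta_{n,j})-w_n(\theta_{n,0}))\to g_j$ for all $j$. By
Lemma~\ref{lem:lan}, the likelihood ratios of both finite experiments converge to
those of $(N(g_j,I))_j$. The limiting ratios are positive and have mean one, so
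both experiments converge weakly to this one. For a finite parameter set, weak
convergence is equivalent to convergence in $\Delta$ \cite{LeCam}. Extending the
kernels from the net to the ball adds at most $2\eta$ to the error. This proves
the claim.

\emph{Step 2: a preliminary estimator.} Fix $\eta>0$ and choose a maximal
$\eta$-separated set for $\varrho_k$. It is finite, since $w_n$ is bounded. In
either experiment, let $\hat\theta$ maximize the likelihood over this set.

Under a net point $\theta_j$, the probability that the likelihood at $\theta_i$
is at least that at $\theta_j$ is bounded by their affinity. Hence
\[
 \mathbb P_{\theta_j}\bigl(\varrho_k(\hat\theta,\theta_j)>M-\eta\bigr)
 \le\sum_{i:\ \varrho_k(\theta_i,\theta_j)>M-\eta}
 e^{-\varrho_k(\theta_i,\theta_j)^2/32}.
\]
A ball of radius $s$ contains at most $(1+2s/\eta)^{\dim\mathcal T}$ net points.
So the sum is at most $\eta$ for some $M$ depending only on $\eta$ and
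$\dim\mathcal T$. Every $\theta$ is within $\eta$ of a net point, both for
$\varrho_k$ and in total variation. Therefore
\[
 \sup_\theta\mathbb P_\theta\bigl(\varrho_k(\hat\theta,\theta)>M\bigr)\le2\eta.
\]

\emph{Step 3: from the sample to the Gaussian observation.} Fix
$\kappa\in(0,1/2)$. Compute $\hat\theta$ from the first $\lceil\kappa n\rceil$
observations. To the remaining $n'$ observations, apply the kernel of Step~1 for
the $\varrho_{n'}$-ball of radius $M/\sqrt\kappa$ about $\hat\theta$. This
construction is measurable, because $\hat\theta$ takes finitely many values.

By independence, the output is within $2\eta+o(1)$ of
$N(\sqrt{n'}\,w_n(\theta),I)$, uniformly in $\theta$. Multiply it by
$\sqrt{n/n'}$. The remaining error is the total variation distance between
$N(0,(n/n')I)$ and $N(0,I)$. Its limit tends to zero with $\kappa$.

\emph{Step 4: the reverse direction.} Given $Y\sim N(\sqrt n\,w_n(\theta),I)$,
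draw an independent $\xi\sim N(0,I)$ and put
\[
 Y_1=Y+\kappa^{-1/2}\xi,\qquad Y_2=Y-\kappa^{1/2}\xi.
\]
These vectors are independent, with covariances $(1+1/\kappa)I$ and
$(1+\kappa)I$. Step~2, applied to a rescaling of $Y_1$, locates $\theta$ in a
$\varrho_n$-ball of radius $M\sqrt{1+1/\kappa}$ with probability at least
$1-2\eta$. Apply the reverse kernel for that ball to $Y_2$. The error is at most
$2\eta+o(1)$, plus the total variation distance between $N(0,(1+\kappa)I)$ and
$N(0,I)$. Letting $n\to\infty$ and then $\eta,\kappa\to0$ finishes the proof.
\end{proof}

\section{Limits of definable families}
\label{app:bands}

Here \emph{definable} means globally subanalytic; every semialgebraic set is
definable. We use three standard facts \cite{vdDM,Miller}.
\begin{itemize}
\item Definable sets are closed under Boolean operations and projections.
\item (Cell decomposition.) For a definable set $\mathcal A$ of pairs $(y,t)$
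with $t\in\R$, there are finitely many definable functions $f_i(y)$ such that,
for each $y$, membership in $\mathcal A$ is constant on every $t$-interval
containing no $f_i(y)$.
\item (Uniform asymptotics.) For a definable function $f(c,\delta)$ there is a
finite set $\mathcal Q\subset\mathbb Q$ with the following property. For each
$c$, either $f(c,\delta)=0$ for all small $\delta>0$, or
$f(c,\delta)\sim C\delta^q$ as $\delta\downarrow0$, for some $C\ne0$ and
$q\in\mathcal Q$.
\end{itemize}

\begin{lemma}[Finitely many bands]
\label{lem:bands}
Let $X(\delta,t,p)$ be a definable family of closed subsets of a Euclidean space,
each containing zero. It is indexed by small $\delta,t>0$ and by $p$ in a
definable set. Let $\mathcal L(t_n)$ be the family of subsequential limits of
$X(n^{-1/2},t_n,p_n)$ with $p_n\to0$.

There is a finite set of positive rationals $a$ with the following property. If
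$t_n,t_n'$ are positive null sequences, and for each such $a$ the sequences
$n^at_n$ and $n^at_n'$ both tend to $0$ or both tend to $\infty$, then
$\mathcal L(t_n)=\mathcal L(t_n')$. If $X$ does not depend on $\delta$, the set
of exponents may be taken empty.
\end{lemma}

\begin{proof}
Let $c$ range over the index triples of the family. By \eqref{eq:dK}, the set
\[
 \mathcal A=\bigl\{(c,\eta,\delta,t):\
 |p|+\mathrm d_K\bigl(X(\delta,t,p),X(c)\bigr)<\eta\text{ for some }p\bigr\}
\]
is definable. Let $f_i(c,\eta,\delta)$ be the functions given by cell
decomposition. Take as exponents the numbers $q/2$, where $q$ runs over the
positive exponents in their uniform asymptotics. If $X$ does not depend on
$\delta$, the $f_i$ can be chosen independent of $\delta$, and there is no
positive exponent.

Let $t_n,t_n'$ be as in the statement, and fix $(c,\eta)$. For large $n$, no value
$f_i(c,\eta,n^{-1/2})$ lies in the closed interval between $t_n$ and $t_n'$.
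Indeed, that value is eventually nonpositive, or bounded away from zero, or
asymptotic to $Cn^{-a}$ for one of the chosen exponents. Thus, for large $n$,
\begin{equation}
 (c,\eta,n^{-1/2},t_n)\in\mathcal A
 \quad\Longleftrightarrow\quad
 (c,\eta,n^{-1/2},t_n')\in\mathcal A.
 \label{eq:transfer}
\end{equation}

Let $\mathcal S\in\mathcal L(t_n)$ and $\eta>0$. Choose $c$ with
$\mathrm d_K(X(c),\mathcal S)<\eta/2$. The left side of \eqref{eq:transfer} holds
for infinitely many $n$, so the right side does too. For each such $n$ there is
$p$ with
\[
 |p|+\mathrm d_K\bigl(X(n^{-1/2},t_n',p),\mathcal S\bigr)<2\eta.
\]
A diagonal choice as $\eta\to0$ gives $\mathcal S\in\mathcal L(t_n')$. The reverse
inclusion follows by symmetry.
\end{proof}

\end{document}
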